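# A Cubic Limit on Evading Stragglers in Decentralized Learning with Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast decentralized learning can converge when each device straggles with probability $p$ and devices exchange only their parameter vectors. This is the setting of the GOCO method of Li and Skoglund. Our lower bound covers every linear time-invariant method of this kind, with any finite memory, any gradient code and any graph. Unless one device stores all the data, the mean-square error that such a method maintains from iteration $T$ onward is $\Omega(p^2/T^3)$, even with exact gradients. Without stragglers, methods in the same class converge exponentially. We also show that one local momentum vector attains the cubic rate up to logarithmic factors, whereas GOCO cannot improve on $T^{-2}$.

## I. Introduction

In decentralized learning, devices train a common model by communicating with their neighbors. Some devices, called stragglers, miss iterations unpredictably. Gradient coding (GC) compensates for them by storing each data subset several times. With a central server, exact GC recovers the full gradient [2], and stochastic GC recovers an unbiased estimate of it [3]. GOCO [1] removes the server by combining stochastic GC with gossip. The straggler term in its convergence bound has order $p/\sqrt T$. We ask how far this term can be reduced by better codes, weights or local recursions.

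Related methods fall into two groups. Inexact methods, such as decentralized gradient descent, have a bias proportional to the learning rate [4], and their asynchronous versions have the same fixed points [6]. For decentralized stochastic gradient descent, Koloskova et al. [5] proved that the resulting $T^{-2}$ error is tight up to logarithms. That lower bound concerns one algorithm. Exact methods, such as EXTRA [7], use additional memory and converge exponentially. Sundararajan et al. [8] described them as linear time-invariant systems and showed that one state vector is insufficient. Donato Ridgley et al. [9] observed that such methods depend on a conservation law that packet losses destroy. Known remedies transmit auxiliary variables [9], [10]. To our knowledge, no quantitative limit was known for methods with arbitrary memory that transmit only their parameter vectors.

In this paper, we determine that limit. We prove an $\Omega(p^2/T^3)$ lower bound for the whole class, and we construct a member that attains it up to a factor $\ln^3T$ on all smooth strongly convex losses. For several placements on well-connected graphs, the bounds also agree in the number of devices and the redundancy, among methods with bounded overshoot. Treating all stationary linear recursions at once follows [8], [11]. Splitting a random activation into its mean and a multiplicative noise is standard in networked control [12].

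## II. System Model

There are $n$ devices and $m$ data subsets. The goal is to find the minimizer $x^*$ of $f=\frac1m\sum_k f_k$. Device $i$ stores the subsets indexed by $\mathcal S_i\subseteq[m]$. Let $S=(s_{ik})$ be the incidence matrix, and let $d_k=\sum_i s_{ik}\ge1$. The communication graph has a symmetric doubly stochastic weight matrix $W$ with spectral gap $\rho>0$.

The indicator $I_i^t$ is $0$ if device $i$ straggles in iteration $t$, and $1$ otherwise. The indicators are independent, with $\Pr(I_i^t=0)=p\in(0,1)$. Put $q=1-p$.

All parameter vectors start at $x_i^0=0$. A straggler leaves its state unchanged. An active device computes a stochastic gradient $g_{ik}^t$ of $f_k$ at $x_i^t$ for each $k\in\mathcal S_i$. It then reads the latest vectors of its neighbors, updates $x_i$, and transmits it.

Let $t_0<t_1<\cdots$ be the iterations in which device $i$ is active. We call a method **stationary** if, for some finite $M$,

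$$
x_i^{t_a+1}=\sum_{\ell=0}^{\min\{a,M\}}\Big[\sum_{j}c_{ij\ell}\,x_j^{t_{a-\ell}}-\sum_{k\in\mathcal S_i}\eta_{ik\ell}\,g_{ik}^{t_{a-\ell}}\Big].\tag{1}
$$

Here $j$ ranges over $i$ and its neighbors. The memory $M$ and the real coefficients are arbitrary. They may depend on the graph, the placement, $p$, the problem constants and the target time $T$. The class includes GOCO with any linear gradient code, its momentum variants, and EXTRA.

Writing $|\cdot|$ for the Euclidean norm, we measure performance by

$$
\mathcal E_t=\frac1n\sum_i\mathbb E|x_i^t-x^*|^2,\qquad \varepsilon_T^2=\sup_{t\ge T}\mathcal E_t .
$$

## III. The Proposed Method

Put $b_{ik}=ns_{ik}/(md_k)$. After rescaling the learning rate, an active GOCO device adds to $x_i^t$ the vector

$$
D_i^t=\gamma\sum_j w_{ij}(x_j^t-x_i^t)-\eta\sum_k b_{ik}g_{ik}^t .
$$

In the proposed method, each device also keeps a vector $v_i$, initially zero, which it never transmits. An active device performs

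$$
x_i^{t+1}=x_i^t+D_i^t+\alpha v_i^t,\qquad v_i^{t+1}=(1-\theta)v_i^t+D_i^t.\tag{2}
$$

This has the form of quasi-hyperbolic momentum [13]. In contrast to momentum gossip [14], idle devices make no updates and no common counter is used. Indexing by active iterations, with negative indices giving zero, we have

$$
x^{(a+1)}=x^{(a)}+(1-\theta)(x^{(a)}-x^{(a-1)})+D^{(a)}-(1-\theta-\alpha)D^{(a-1)}.
$$

Hence (2) is stationary with $M=1$.

## IV. Theoretical Analysis

We first give the assumptions and definitions, followed by five lemmas and the main theorems.

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Given the past, the $g_{ik}^t$ are unbiased, have variance at most $\sigma_k^2$, and are independent of each other and of the current indicators.

**Assumption 3.** $|\nabla f_k(x^*)|\le C$ for all $k$.

The global gradient bound of [1] is omitted, since no strongly convex function on the whole space satisfies it.

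**Definition 1** (Problem constants). Let $\phi_i=\sum_k b_{ik}f_k$ and $a_i=\sum_kb_{ik}$. The $\phi_i$ average to $f$, and the $a_i$ average to $1$. Put $a_{\max}=\max_i a_i$ and

$$
\kappa=\frac{a_{\max}L}{\mu},\qquad \sigma^2=\frac1{m^2}\sum_k\frac{\sigma_k^2}{d_k},\qquad \zeta^2=\frac1n\sum_i|\nabla\phi_i(x^*)|^2 .
$$

**Definition 2** (Placement constant). Suppose no device stores all subsets. Let $u_i\in\mathbb R^m$ equal $1$ on $\mathcal S_i$ and $-|\mathcal S_i|/(m-|\mathcal S_i|)$ elsewhere. Let $U$ have rows $u_i$, and put $\nu=\|U\|_2^{-2}>0$, where $\|\cdot\|_2$ is the spectral norm.

**Definition 3** (Hard instance and overshoot). The hard instance has exact gradients and losses

$$
f_k(x)=\frac\mu2\Big|x-\frac C\mu e_k\Big|^2,\qquad x\in\mathbb R^m,\tag{3}
$$

where $e_k$ is the $k$th basis vector. It satisfies Assumptions 1–3. The overshoot of a method on (3) is $K=\sup_{t\ge0}\mathcal E_t/\mathcal E_0\ge1$.

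In all proofs about (3), we rescale so that $C=\mu=1$. Then $x^*=\mathbf 1/m$ and $\mathcal E_0=1/m$. Write $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. For $\beta\in(0,1)$, define

$$
\hat x_j=(1-\beta)\sum_{t\ge0}\beta^tx_j^t,\qquad z_j=\|\hat x_j-x^*\|_{L^2},\qquad V_j=\sum_{t<T}\mathbb E|x_j^{t+1}-x_j^t|^2 .
$$

The first lemma says that motion creates noise which no stationary method can cancel. One factor $p$ arises because devices move at random times. The other arises because their positions are read at random times.

**Lemma 1.** Run a stationary method on (3), and suppose $\varepsilon_T<\infty$. For all but finitely many $\beta$, there are a deterministic invertible matrix $A$ and deterministic vectors $r_i$ supported on $\mathcal S_i$ such that

$$
\sum_jA_{ij}\hat x_j=r_i+Z_i,\qquad \mathbb E|Z_i|^2\ge\frac{p^2}2(1-\beta)^2\beta^{2T}\sum_jA_{ij}^2V_j .
$$

Moreover, $\mathbb EZ_i=0$, and $\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$.

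*Proof.* See Appendix A.

The second lemma eliminates the coefficients of the method.

**Lemma 2.** In the setting of Lemma 1, suppose no device stores all subsets and every $V_j>0$. For every $\beta\in(0,1)$ and every device $l$,

$$
(1-\sqrt m\,z_l)\,p(1-\beta)\beta^T\le z_l\Big(\frac2\nu\sum_j\frac{z_j^2}{V_j}\Big)^{1/2}.
$$

*Proof.* See Appendix B.

**Lemma 3.** Suppose the placement is pair-wise balanced, meaning that any two distinct subsets $k,k'$ share $d_kd_{k'}/n$ devices. Then

$$
\zeta^2\le\frac{nC^2}{m^2}\sum_k\Big(\frac1{d_k}-\frac1n\Big).
$$

If also every $d_k=d$ and every $|\mathcal S_i|\le m/2$, then $\nu\ge1/(4d)$.

*Proof.* See Appendix C.

For the upper bound, we choose

$$
\gamma=\frac1{16},\quad h=\frac{16\ln T}{q\mu T},\quad\theta=8\kappa\mu h,\quad\alpha=\frac{\sqrt{n\theta}}{16p},\quad\eta=\frac{h\theta}{\alpha+\theta}.\tag{4}
$$

For stacked vectors $X=(x_1,\dots,x_n)$, use the inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm $\|X\|$. A bar denotes the average of the blocks, and $X_\perp=(x_i-\bar x)_i$. Put

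$$
\Lambda=\gamma(I-W),\quad \|X\|_\Lambda^2=\langle X,\Lambda X\rangle,\quad G(X)=(\nabla\phi_i(x_i))_i,\quad X^*=(x^*,\dots,x^*).
$$

The next lemma is the usual bias estimate for decentralized gradient descent; compare [4].

**Lemma 4.** The equation $\Lambda X^\circ+\eta G(X^\circ)=0$ has a unique solution, and

$$
\|X^\circ-X^*\|^2\le\frac{2\kappa^2\eta^2\zeta^2}{\gamma^2\rho^2},\qquad\|X^\circ\|_\Lambda^2\le\frac{\eta^2\zeta^2}{\gamma\rho}.
$$

*Proof.* See Appendix D.

**Lemma 5.** There is $T_0=T_0(n,p,\rho,\kappa)$ such that, for $T\ge T_0$ and all $t\ge0$, method (2) with parameters (4) satisfies

$$
\mathbb E\|X^t-X^\circ\|^2\le2\Big(1-\frac{qh\mu}4\Big)^t\Big(|\bar x^\circ|^2+\frac{2\|X^\circ\|_\Lambda^2}{p\theta}\Big)+\frac{2064\,h\sigma^2}{\mu}.
$$

*Proof.* See Appendix E.

**Theorem 1** (Lower bound). Fix any graph and any placement in which no device stores all subsets. For every $T\ge1$, every stationary method satisfies, on (3),

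$$
\varepsilon_T^2\ \ge\ \frac{C^2}{\mu^2}\min\left\{\frac1{64mn},\ \frac{\nu\,p^2}{576\,n\min\{n,K\}\,T^3}\right\}.
$$

*Proof.* We may assume $\varepsilon_T<1/(8\sqrt{mn})$. Fix $\varepsilon$ with $\varepsilon_T<\varepsilon\le1/(8\sqrt{mn})$, and put $Y_j=\sqrt{TV_j}$. For $t\le T$, the Cauchy–Schwarz inequality and the definition of $\varepsilon_T$ give

$$
\|x_j^t-x_j^T\|_{L^2}\le Y_j,\qquad\|x_j^T-x^*\|_{L^2}\le\sqrt n\,\varepsilon\le\frac1{8\sqrt m}.
$$

Taking $t=0$ shows that $Y_j\ge7/(8\sqrt m)$. Consequently, $\|x_j^t-x^*\|_{L^2}\le2Y_j$ for $t\le T$.

Choose

$$
\tau=\frac{\varepsilon}{\min_jY_j}\le\frac87\sqrt m\,\varepsilon\le\frac17,\qquad\beta=1-\frac\tau T .
$$

Then $\beta^T\ge6/7$, and the first $T$ iterates have total weight at most $\tau$ in $\hat x_j$. Therefore

$$
z_j\le2\tau Y_j+\epsilon_j,\qquad \epsilon_j:=(1-\beta)\sum_{t\ge T}\beta^t\|x_j^t-x^*\|_{L^2}.
$$

Jensen's inequality gives $\sum_j\epsilon_j^2\le n\varepsilon^2$. Hence

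$$
\Big(\sum_j\frac{z_j^2}{V_j}\Big)^{1/2}\le\sqrt T\Big(2\tau\sqrt n+\frac{\sqrt n\,\varepsilon}{\min_jY_j}\Big)=3\tau\sqrt{nT}.\tag{5}
$$

Let $z=\min_jz_j$. A device minimizing $Y_j$ shows that $z\le2\varepsilon+\sqrt n\varepsilon\le3\sqrt n\varepsilon$. In particular, $\sqrt m z\le3/8$. The triangle inequality also gives

$$
z\le\Big(\frac1n\sum_jz_j^2\Big)^{1/2}\le\tau\sqrt{K/m}+\varepsilon\le3\sqrt K\,\varepsilon .
$$

Apply Lemma 2 to a device minimizing $z_j$, and use (5):

$$
\frac58\cdot\frac{p\tau}T\cdot\frac67\le3z\tau\sqrt{\frac{2nT}\nu}.
$$

It follows that

$$
\frac{p\sqrt\nu}{8\sqrt n\,T^{3/2}}\le z\le3\sqrt{\min\{n,K\}}\;\varepsilon .
$$

Letting $\varepsilon$ decrease to $\varepsilon_T$ completes the proof. ∎

**Theorem 2** (Matching upper bound). Under Assumptions 1 and 2, for every placement and all $T\ge T_0(n,p,\rho,\kappa)$, method (2) with parameters (4) satisfies

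$$
\varepsilon_T^2=O\left(\frac{|x^*|^2}{T^4}+\frac{\sigma^2\ln T}{\mu^2qT}+\frac{\kappa^3p^2\zeta^2\ln^3T}{\mu^2\rho^2\,n\,q^3T^3}\right),
$$

with an absolute implied constant. On (3), its overshoot is at most $5$ for all sufficiently large $T$.

*Proof.* Since $\eta\le h\theta/\alpha$, we have $\eta^2\le256p^2h^2\theta/n$. Lemma 4 then gives

$$
\|X^\circ-X^*\|^2=O\Big(\frac{\kappa^3p^2\mu h^3\zeta^2}{n\rho^2}\Big),\qquad\frac{\|X^\circ\|_\Lambda^2}{p\theta}=O\Big(\frac{ph^2\zeta^2}{n\rho}\Big).\tag{6}
$$

Insert Lemma 5 into

$$
\mathcal E_t\le2\mathbb E\|X^t-X^\circ\|^2+2\|X^\circ-X^*\|^2.
$$

For $t\ge T$, we have $(1-qh\mu/4)^t\le T^{-4}$. Also, $|\bar x^\circ|^2\le2|x^*|^2+2\|X^\circ-X^*\|^2$. Enlarge $T_0$ so that $T^{-4}\le p\mu h$. Then $T^{-4}$ times the second bound in (6) is absorbed by the first. Substituting $h$ proves the rate.

On (3), $\sigma=0$ and both quantities in (6) tend to zero. The same inequalities, used for all $t\ge0$, give $\limsup_{T\to\infty}K\le4$. ∎

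GOCO itself cannot reach this rate. The argument below adapts the lower bound of [5] to arbitrary placements.

**Proposition 1.** Suppose no device stores all subsets. On (3), we have $\zeta>0$, and GOCO with any $\eta>0$ and $0<\gamma\le1$ satisfies

$$
\varepsilon_T\ge\min\Big\{\frac C{2\mu\sqrt m},\ \frac{\zeta}{\mu(8T+a_{\max})}\Big\}.
$$

*Proof.* The vector $\nabla\phi_i(x^*)=a_ix^*-\sum_kb_{ik}e_k$ has coordinate sum zero. It is nonzero whenever $\mathcal S_i\ne\emptyset$, so $\zeta>0$.

Assume $\sqrt m\,\varepsilon_T\le1/2$, and put $H=\Lambda+\eta\operatorname{diag}(a_i)$. The mean error $B^t=\mathbb EX^t-X^*$ obeys

$$
B^{t+1}=B^t-q\big(HB^t+\eta G(X^*)\big).
$$

Average this identity over $T\le t<T'$ and let $T'\to\infty$. Since $\|B^t\|\le\varepsilon_T$ for $t\ge T$, we obtain $\eta\zeta\le(2+\eta a_{\max})\varepsilon_T$.

The coordinate sums of the blocks of $B^t$ form the vector $-(I-qH)^t\mathbf 1$. Take the even $t\in\{T,T+1\}$. Since $\mathbf 1^\top H\mathbf 1/n=\eta$, Jensen's inequality in an eigenbasis of $H$ gives

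$$
(1-q\eta)^t\le\tfrac1n\mathbf 1^\top(I-qH)^t\mathbf 1\le\sqrt m\,\varepsilon_T\le\tfrac12 .
$$

Thus $\eta\ge1/(4T)$, and $\varepsilon_T\ge\zeta/(2/\eta+a_{\max})\ge\zeta/(8T+a_{\max})$. ∎

**Remark 1.** Smoothness gives $\mathbb Ef(\bar x^t)-f(x^*)\le L\mathcal E_t/2$. By Lemma 3, the factor $C^2\sum_k(1/d_k-1/n)$, which accompanies $p/\sqrt T$ in [1], accompanies $p^2\ln^3T/T^3$ in Theorem 2. No largeness condition on $\mu$ is needed. If $\sigma>0$, the sampling term eventually dominates.

**Remark 2.** Theorem 1 concerns the class (1) and the vectors held by the devices. It does not cover time-varying coefficients, auxiliary messages as in [9], [10], or the error of the network average alone. We do not claim that the dependence on $\kappa$, $\rho$ or $q$ is optimal.

## V. Examples

We compare the two theorems with exact gradients, large $T$, and $L/\mu$, $1/\rho$ and $1/q$ bounded by constants. The last column gives the optimal worst-case value of $\mu^2\varepsilon_T^2/C^2$ among stationary methods with $K\le5$, up to a factor $O(\ln^3T)$.

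| Placement | $\nu$ | $\zeta^2/C^2$ | Optimal error |
|---|---|---|---|
| $m=n\ge2$, $\mathcal S_i=\{i\}$ | $\ge1/4$ | $\le1$ | $p^2/(nT^3)$ |
| Pair-wise balanced, as below | $\ge1/(4d)$ | $\le2/d$ | $p^2/(ndT^3)$ |
| $m=n\ge2$, $\mathcal S_i=[m]\setminus\{i\}$ | $1/n^2$ | $\le1/(n-1)^2$ | $p^2/(n^3T^3)$ |

In the first and third rows, $U$ equals $(nI-\mathbf{11}^\top)/(n-1)$ and $\mathbf{11}^\top-nI$, respectively. The corresponding values of $\nabla\phi_i(x^*)$ are $\nabla f_i(x^*)$ and $-\nabla f_i(x^*)/(n-1)$.

For the second row, take a projective plane of order $d-1\ge2$. Its lines are the subsets and its points are devices. Add $d-1$ devices without data. Then $n=d^2$ and $m=d^2-d+1$, and any two subsets share $1=d^2/n$ device. Lemma 3 applies, and $a_{\max}=n/m\le2$.

In the third row, a server could decode the exact gradient from any two active devices [2]. The cubic limit nevertheless holds, even on the complete graph.

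Both $p>0$ and the condition on the placement are necessary. For $p=0$, EXTRA converges exponentially [7]. If one device stores everything, it can run gradient descent while the others copy their parents in a spanning tree.

## VI. Conclusions

For stationary methods that exchange parameter vectors, any positive straggler probability replaces exponential convergence by the rate $p^2/T^3$, up to logarithms. Unless one device holds all the data, gradient coding can improve the coefficient but cannot change the exponent. One local momentum vector attains this exponent at the communication cost of GOCO. The optimal logarithmic factors and the optimal dependence on the graph remain open.

## References

[1] C. Li and M. Skoglund, "Gradient coding in decentralized learning for evading stragglers," arXiv:2402.04193, 2024.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

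[3] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," IEEE J. Sel. Areas Inf. Theory, 2020.

[4] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," SIAM J. Optim., 2016.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[6] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous distributed optimization," arXiv:2303.18034, 2023.

[7] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," SIAM J. Optim., 2015.

[8] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," ACC, 2019.

[9] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

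[10] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multiagent optimization," IEEE Trans. Autom. Control, 2020.

[11] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," JMLR, 2016.

[12] N. Elia, "Remote stabilization over fading channels," Systems & Control Letters, 2005.

[13] J. Ma and D. Yarats, "Quasi-hyperbolic momentum and Adam for deep learning," ICLR, 2019.

[14] N. Loizou and P. Richtárik, "Accelerated gossip via stochastic heavy ball method," arXiv:1809.08657, 2018.

## Appendix A: Proof of Lemma 1

On (3), $g_{ik}^t=x_i^t-e_k$. The $\ell$th bracket in (1), evaluated at time $t$, therefore has the form

$$
\psi_{i\ell}^t=\sum_j(C_\ell)_{ij}x_j^t+r_{i\ell},
$$

where $C_\ell$ and $r_{i\ell}$ are deterministic and $r_{i\ell}$ is supported on $\mathcal S_i$.

Give device $i$ registers $R_{i0},\dots,R_{iM}$, initially zero, and put $R_{i,M+1}=0$. When the device is active, update them simultaneously by $R_{i\ell}\leftarrow R_{i,\ell+1}+\psi_{i\ell}^t$. Unrolling this recursion gives (1), so $R_{i0}^t=x_i^t$.

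Define $\lambda>0$ by $\beta=1/(1+q\lambda)$, and put

$$
\tilde R_i^t=\sum_\ell\frac{R_{i\ell}^t}{(1+\lambda)^{\ell}},\qquad A=(1+\lambda)I-\sum_\ell\frac{C_\ell}{(1+\lambda)^{\ell}},\qquad r_i=\sum_\ell\frac{r_{i\ell}}{(1+\lambda)^{\ell}}.
$$

The determinant of $A$ is rational in $\lambda$ and is nonzero for large $\lambda$. Thus $A$ is invertible for all but finitely many $\beta$.

An activation replaces $\tilde R_i^t$ by $(1+\lambda)(\tilde R_i^t-x_i^t)+\sum_\ell(1+\lambda)^{-\ell}\psi_{i\ell}^t$. Hence

$$
\tilde R_i^{t+1}=\tilde R_i^t+I_i^t\delta_i^t,\qquad\delta_i^t:=\lambda\tilde R_i^t-\sum_jA_{ij}x_j^t+r_i .\tag{7}
$$

Equivalently,

$$
\tilde R_i^{t+1}-\beta^{-1}\tilde R_i^t=-q\Big(\sum_jA_{ij}x_j^t-r_i\Big)+(I_i^t-q)\delta_i^t.
$$

The iterates are bounded in $L^2$, because $\varepsilon_T<\infty$ and each earlier iterate takes finitely many values. Each register is bounded by a constant times $1+\sum_{s<t}\sum_j|x_j^s|$. Thus $\tilde R_i^t$ and $\delta_i^t$ have $L^2$ norm $O(t+1)$.

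Multiply the last identity by $\beta^t$ and sum over $t\ge0$. The left side telescopes to zero, which gives the claimed equation with

$$
Z_i=\frac{1-\beta}q\sum_t\beta^t(I_i^t-q)\delta_i^t .
$$

Each $\delta_i^t$ is determined by the indicators before time $t$. The summands therefore have mean zero and are orthogonal for distinct pairs $(i,t)$. In particular,

$$
\mathbb E|Z_i|^2=(1-\beta)^2\frac pq\,\Gamma_i,\qquad \Gamma_i:=\sum_t\beta^{2t}\,\mathbb E|\delta_i^t|^2.\tag{8}
$$

It remains to bound $\Gamma_i$. Write $x_j^{t+1}-x_j^t=I_j^ty_j^t$, where $y_j^t$ is determined by the past. By (7),

$$
\delta_i^{t+1}=\delta_i^t+I_i^t(\lambda\delta_i^t-A_{ii}y_i^t)-\sum_{j\ne i}I_j^tA_{ij}y_j^t .
$$

The conditional variance of this vector is

$$
pq\Big(|\lambda\delta_i^t-A_{ii}y_i^t|^2+\sum_{j\ne i}A_{ij}^2|y_j^t|^2\Big)\ge pq\Big(\frac12\sum_jA_{ij}^2|y_j^t|^2-\lambda^2|\delta_i^t|^2\Big).
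$$

Since $q\,\mathbb E|y_j^t|^2=\mathbb E|x_j^{t+1}-x_j^t|^2$, it follows that

$$
\mathbb E|\delta_i^{t+1}|^2+pq\lambda^2\,\mathbb E|\delta_i^t|^2\ge\frac p2\sum_jA_{ij}^2\,\mathbb E|x_j^{t+1}-x_j^t|^2 .
$$

Multiplying by $\beta^{2t+2}$ and summing over $t<T$ gives

$$
(1+pq\lambda^2\beta^2)\,\Gamma_i\ge\frac p2\beta^{2T}\sum_jA_{ij}^2V_j .
$$

Finally, $q(1+pq\lambda^2\beta^2)=q+p(1-\beta)^2\le1$, so the left side is at most $\Gamma_i/q$. Substitution into (8) proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Each $z_j$ is continuous in $\beta$, so it suffices to treat the values covered by Lemma 1. Let $\pi$ be row $l$ of $A^{-1}$, and put $N_j=\sum_i\pi_i^2A_{ij}^2$. Then $\hat x_l=\sum_i\pi_i(r_i+Z_i)$. Mean-square error is at least variance, so

$$
z_l^2\ge\sum_i\pi_i^2\,\mathbb E|Z_i|^2\ge\frac{p^2}2(1-\beta)^2\beta^{2T}\sum_jN_jV_j.\tag{9}
$$

Because $r_i$ is supported on $\mathcal S_i$, we have $\langle r_i,\mathbf 1\rangle=\langle r_i,u_i\rangle$. Also, $\langle x^*,u_i\rangle=0$ and $r_i=\sum_jA_{ij}\mathbb E\hat x_j$. Therefore

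$$
\begin{aligned}
1-\sqrt m\,z_l&\le\langle\mathbb E\hat x_l,\mathbf 1\rangle=\sum_i\pi_i\langle r_i,u_i\rangle\\
&=\sum_j\Big\langle\mathbb E\hat x_j-x^*,\ \sum_i\pi_iA_{ij}u_i\Big\rangle\\
&\le\nu^{-1/2}\sum_jz_j\sqrt{N_j}\\
&\le\nu^{-1/2}\Big(\sum_j\frac{z_j^2}{V_j}\Big)^{1/2}\Big(\sum_jN_jV_j\Big)^{1/2}.
\end{aligned}
$$

Bounding the last factor by (9) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Expanding the squares and using pair-wise balance gives

$$
\zeta^2=\frac n{m^2}\Big[\sum_k\Big(\frac1{d_k}-\frac1n\Big)|\nabla f_k(x^*)|^2+\frac1n\Big|\sum_k\nabla f_k(x^*)\Big|^2\Big].
$$

The last sum vanishes, which proves the first claim.

Let $\Pi=I-\mathbf{11}^\top/m$. Row $i$ of $U$ is row $i$ of $S\Pi$ divided by $1-|\mathcal S_i|/m\ge1/2$. Pair-wise balance gives $(S\Pi)^\top S\Pi=d(1-d/n)\Pi$. Thus $\|U\|_2^2\le4d$. ∎

## Appendix D: Proof of Lemma 4

The equation is the optimality condition for $\frac12\|X\|_\Lambda^2+\frac\eta n\sum_i\phi_i(x_i)$. This function is strongly convex, since $\Lambda+\eta\mu\operatorname{diag}(a_i)$ is positive definite. Hence the solution exists and is unique.

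Put $B=X^\circ-X^*$. The map $G$ is monotone, and the blocks of $G(X^*)$ average to zero. Taking the inner product of the equation with $B$ therefore gives

$$
\gamma\rho\|B_\perp\|^2\le\|B\|_\Lambda^2\le-\eta\langle G(X^*),B\rangle\le\eta\zeta\|B_\perp\|.
$$

Thus $\|B_\perp\|\le\eta\zeta/(\gamma\rho)$, and the bound on $\|X^\circ\|_\Lambda=\|B\|_\Lambda$ follows.

Averaging the equation gives $\sum_i\nabla\phi_i(x_i^\circ)=0$. Each $\phi_i$ is $\kappa\mu$-smooth, so

$$
\mu|\bar B|\le|\nabla f(\bar x^\circ)|\le\kappa\mu\|B_\perp\|.
$$

Finally, $\|B\|^2=|\bar B|^2+\|B_\perp\|^2\le2\kappa^2\|B_\perp\|^2$. ∎

## Appendix E: Proof of Lemma 5

The following symbols are local to this appendix:

$$
e=X-X^\circ,\quad y=e-v,\quad u=\frac\alpha\theta v,\quad z=e+u,\quad\Delta=G(X)-G(X^\circ),
$$

$$
s=\frac\alpha{\alpha+\theta},\qquad\omega=\frac1{p\theta}.
$$

As $T\to\infty$, the quantities $h\mu$, $\theta$, $\alpha$, $\theta/\alpha$ and $1/\omega$ tend to zero at rates depending only on $n,p,\kappa$. In particular, we may assume $\theta\le\alpha$. We use the potential $\Psi=P+\omega Q$, where

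$$
P=|\bar z|^2+|\bar u|^2,\qquad Q=\|e\|_\Lambda^2+s\|y\|_\Lambda^2 .
$$

Let $\mathcal D$ denote the conditional expected one-step change, divided by $q$.

**Increments.** Without gradient noise, the GOCO direction is $D=-\Lambda e-\eta\Delta$, and $\bar D=-\eta\bar\Delta$. At active devices, the increments of $e,y,z,u$ are, respectively,

$$
D+\alpha v,\qquad(\alpha+\theta)v,\qquad\frac h\eta D,\qquad\frac{sh}\eta D-\theta u .
$$

For a fixed $Y$, let $Y'$ have blocks $I_i^tY_i$. Independence and $\Lambda_{ii}\le\gamma$ give

$$
\frac1q\mathbb E\|Y'\|_\Lambda^2\le J_1(Y):=q\|Y\|_\Lambda^2+p\gamma\|Y\|^2,\qquad\frac1q\mathbb E|\overline{Y'}|^2=J_2(Y):=q|\bar Y|^2+\frac pn\|Y\|^2.
$$

The encoded gradient noises are independent and centered, with average variance at most $n\sigma^2$. They add at most $\eta^2n\sigma^2$ to $\mathcal DQ$ and at most $2h^2\sigma^2$ to $\mathcal DP$.

**Disagreement.** Since $v=e-y$, the terms of $\mathcal DQ$ that are linear in the increments equal

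$$
-2\|\Lambda e\|^2-2\eta\langle\Lambda e,\Delta\rangle+2\alpha\big(\|e\|_\Lambda^2-\|y\|_\Lambda^2\big).
$$

Using $\Lambda\preceq2\gamma I$ and $\gamma=1/16$, the quadratic terms are at most

$$
2J_1(D)+4\alpha^2J_1(v)\le\tfrac12\|\Lambda e\|^2+\tfrac12\eta^2\|\Delta\|^2+\tfrac12\alpha^2\|v_\perp\|^2+\tfrac14p\theta^2|\bar u|^2 .
$$

Since $2\eta|\langle\Lambda e,\Delta\rangle|\le\frac12\|\Lambda e\|^2+2\eta^2\|\Delta\|^2$, we obtain

$$
\begin{aligned}
\mathcal DQ\le{}&-\|\Lambda e\|^2-2\alpha\|y\|_\Lambda^2+2\alpha\|e\|_\Lambda^2+\tfrac14p\theta^2|\bar u|^2\\
&+\alpha^2\|v_\perp\|^2+3\eta^2\|\Delta\|^2+\eta^2n\sigma^2 .
\end{aligned}\tag{10}
$$

**Average.** The linear terms of $\mathcal DP$ equal

$$
-2h\langle\bar e+(1+s)\bar u,\bar\Delta\rangle-2\theta|\bar u|^2.
$$

The function $w\mapsto\frac1n\sum_i\phi_i(x_i^\circ+w)$ is $\mu$-strongly convex and $\kappa\mu$-smooth, and it is minimized at zero. Its gradient $\chi$ at $\bar e$ therefore satisfies

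$$
2\langle\bar e,\chi\rangle\ge\mu|\bar e|^2+\frac{|\chi|^2}{\kappa\mu},\qquad|\bar\Delta-\chi|\le\kappa\mu\|e_\perp\|.
$$

With $\theta=8\kappa\mu h$, Young's inequality gives

$$
4h|\bar u||\chi|\le\frac{h|\chi|^2}{\kappa\mu}+\frac\theta2|\bar u|^2,
$$

$$
2h\kappa\mu\|e_\perp\|\big(|\bar e|+2|\bar u|\big)\le\frac{h\mu}4|\bar e|^2+\frac\theta4|\bar u|^2+\theta\kappa\|e_\perp\|^2 .
$$

The linear terms are thus at most

$$
-\tfrac34h\mu|\bar e|^2-\tfrac54\theta|\bar u|^2+\theta\kappa\|e_\perp\|^2.\tag{11}
$$

The quadratic terms are at most $3J_2(hD/\eta)+2\theta^2J_2(u)$, and hence at most

$$
9h^2\|\Delta\|^2+\frac{6ph^2}{n\eta^2}\|\Lambda e\|^2+2\theta^2|\bar u|^2+2\alpha^2\|v_\perp\|^2.\tag{12}
$$

**Combination.** From $\alpha/\theta\le h/\eta\le2\alpha/\theta$ and (4),

$$
\frac{6ph^2}{n\eta^2}\le\frac\omega8,\qquad\omega\eta^2\le\frac{256h^2}n .
$$

Combining (10)–(12) and the gradient noise yields

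$$
\mathcal D\Psi\le-\tfrac34\mathcal N+\mathcal R+258h^2\sigma^2,
$$

where

$$
\mathcal N=h\mu|\bar e|^2+\theta|\bar u|^2+\omega\|\Lambda e\|^2+\omega\alpha\|y\|_\Lambda^2,
$$

$$
\mathcal R=\theta\kappa\|e_\perp\|^2+2\theta^2|\bar u|^2+777h^2\|\Delta\|^2+(2+\omega)\alpha^2\|v_\perp\|^2+2\omega\alpha\|e\|_\Lambda^2 .
$$

To bound $\mathcal R$, use

$$
\|\Delta\|^2\le\kappa^2\mu^2\big(|\bar e|^2+\|e_\perp\|^2\big),\qquad\|v_\perp\|^2\le2\|e_\perp\|^2+2\|y_\perp\|^2,
$$

$$
(\gamma\rho)^2\|e_\perp\|^2\le\gamma\rho\|e\|_\Lambda^2\le\|\Lambda e\|^2,\qquad\gamma\rho\|y_\perp\|^2\le\|y\|_\Lambda^2 .
$$

For $\theta\le\alpha\le1$, these give $\mathcal R=O\big((\theta\kappa+\alpha)/\rho^2\big)\,\mathcal N$, with an absolute constant. Choose $T_0$ so that $T\ge T_0$ implies $\mathcal R\le\mathcal N/4$, $h\mu\le\gamma\rho$ and $\omega\gamma\rho\ge1$.

Since $P\le2|\bar e|^2+3|\bar u|^2$ and $8h\mu\le\theta\le\alpha$, we have $\mathcal N\ge h\mu\Psi/2$. Therefore

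$$
\mathbb E\Psi_{t+1}\le\Big(1-\frac{qh\mu}4\Big)\mathbb E\Psi_t+258qh^2\sigma^2,
$$

and so $\mathbb E\Psi_t\le(1-qh\mu/4)^t\Psi_0+1032h\sigma^2/\mu$.

Finally, $\|e\|^2\le2P+Q/(\gamma\rho)\le2\Psi$. The zero initialization gives $\Psi_0\le|\bar x^\circ|^2+2\omega\|X^\circ\|_\Lambda^2$, which proves the lemma. ∎
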